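# Exact Worst-Case Laws and Minimax-Sharp Concentration for Oracle-Concordance Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Fidelity-Concordance Steering (FiCS) weights each of $K$ reward guides by the fraction of its top-ranked candidates that an expensive oracle accepts. We determine how accurate these fractions are. With $b$ independent oracle calls, a top fraction $\alpha\le1/2$ and $\alpha b$ an integer, all errors are at most $\sqrt{2(1-\alpha)\log(4K/\delta)/(\alpha b)}$ with probability $1-\delta$, simultaneously over all feasibility thresholds. No estimator based on the same data can improve the leading constant. For one guide we find the exact worst-case one-sided tails at every sample size, and we prove a Dvoretzky–Kiefer–Wolfowitz (DKW) inequality over all ranking depths with optimal constants. We also treat the finite-pool design that FiCS runs in practice, where an additional error term is shown to be necessary. As a consequence of the main bound, the steering score converges at rate $(\alpha b)^{-1/2}$, independently of $K$.

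---

A laboratory that can assay only a few generated proteins must use those assays to decide which cheap predictors deserve trust. FiCS (Anonymous, 2026) does so by computing, for each guide $k$, the feasibility rate $A_k$ among the guide's top $\alpha$-fraction of the assayed candidates. The main theorem of that paper, its Theorem 3.1, compares $A_k$ with a population value $A_k^*$. It gives, with probability $1-\delta$,

$$
\max_k|A_k-A_k^*|\le\sqrt{\frac{\log(4K/\delta)}{2\lfloor\alpha b\rfloor}}+\frac C\alpha\sqrt{\frac{\log(Kb/\delta)}b}. \tag{1}
$$

This bound leaves the required oracle budget undetermined, because it has no matching lower bound and its dominant term carries a large constant. It also requires the feasibility threshold to be chosen without seeing the assays. Finally, it assumes independent candidates, whereas the algorithm selects them from a ranked pool.

We address these points by trapping the empirical score between two counts of fixed events. The results are the following.

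1. We prove a concentration inequality, uniform over feasibility thresholds, whose leading constant is minimax optimal (Theorems 3.1 and 3.2).
2. We compute the exact worst-case tails of a concordance score and derive optimal confidence limits (Theorem 3.3).
3. We show that the error over all ranking depths is dominated by a single Kolmogorov–Smirnov statistic, and that this is asymptotically sharp (Theorem 3.4).
4. We bound the error under finite-pool selection and show that the extra term cannot be dropped (Theorem 3.5).
5. We improve the guarantee for the final steering score from order $b^{-1/4}$ to $b^{-1/2}$ and remove its dependence on $K$ (Theorem 3.6).

# 1. Background

**Setup and Notation.** The guides $f_1,\dots,f_K$ are fixed measurable functions. Except in Theorem 3.5, the concordance set $\mathcal D_2$ consists of $b$ independent copies of $(Z,R)$, where $Z\sim P_{\rm conc}$ is a candidate and $R\in\mathbb R$ is its oracle value. A candidate is *feasible* at threshold $c$ if $Y=\mathbf 1\{R\ge c\}$ equals one.

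Each candidate carries an independent uniform variable $\xi$ that breaks ties. With $Z'$ an independent copy of $Z$, its *rank* under guide $k$ is

$$
V_k=\mathbb P\big(f_k(Z')>f_k(Z)\mid Z\big)+\xi\,\mathbb P\big(f_k(Z')=f_k(Z)\mid Z\big).
$$

This randomized probability transform is uniform on $(0,1)$, and small ranks correspond to high scores. Let $X_{k,i}(c)$ count the feasible candidates among the $i$ sampled candidates of smallest rank, and let $h_k(a,c)=\mathbb P(V_k\le a,\,R\ge c)$. For $\alpha\in(0,1)$ and $n=\lfloor\alpha b\rfloor\ge1$, set

$$
A_k(c)=\frac{X_{k,n}(c)}n,\qquad A_k^*(c)=\frac{h_k(\alpha,c)}\alpha .
$$

Under the assumptions of Anonymous (2026), these are the quantities in (1). We omit $k$ or $c$ when they are fixed. Define also

$$
v(a)=\begin{cases}1-a,&0<a\le1/2,\\ 1/(4a),&1/2<a\le1,\end{cases}\qquad r=1-\frac n{\alpha b}.
$$

Thus $a\,v(a)=\max_{0\le u\le a}u(1-u)$. The rounding term $r$ is less than $1/n$ and vanishes when $\alpha b$ is an integer.

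## 1.1. Related Work

In learning theory, $A_k$ is called precision at the top. Its uniform convergence was studied by Clémençon and Vayatis (2007) and Kar et al. (2015). The closest distribution-free band is due to Vemuri and Srebro (2020, Theorem 2): for one guide, with probability $1-\delta$,

$$
\max_{1\le i<b}\Big|\frac{X_i}b-h(i/b)\Big|\le\sqrt{\frac{\log(4b/\delta)}{2b}}+\frac12\sqrt{\frac\pi{2(b-1)}}. \tag{2}
$$

Like (1), this controls $A_k$ at scale $1/(\alpha\sqrt b)$. The better order $n^{-1/2}$ is known from learning on extreme regions. For a fixed ranking, Jalalzai et al. (2018) obtain it uniformly over a VC class, with unspecified constants; see also Clémençon and Sabourin (2025). We therefore make no claim to that order by itself. Our contributions are the optimal constant, the exact extremal laws, the sharp band and the finite-pool analysis.

A second line of work is asymptotic. Jiang and Zhao (2015) and Ash and Hughes-Oliver (2019) derive normal approximations for lift and hit enrichment that account for the estimated cutoff. Jiang (2026) bounds the worst-case asymptotic variance of average precision, using layers of positives and negatives as hard instances. Our extremal laws are also layered.

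Our tools include the DKW inequality of Massart (1990), its localization by Reeve (2024), and the construction of confidence limits of Buehler (1957). Representing two subdistributions by one uniform sample is a device familiar from censored data (Burke et al., 1981). The minimax bound uses a standard product-prior reduction to testing.

## 1.2. Decomposing the Concordance Error

The proof of (1) bounds three errors separately: oracle noise, the fluctuation of the feasible mass above a cutoff, and the fluctuation of the cutoff. These errors partly cancel. For example, a surplus of feasible candidates above the population cutoff raises the empirical cutoff, which then excludes some candidates. A sharp bound has to retain this cancellation.

# 2. Bracketing and Folding

The argument has two steps, both for a single guide and a fixed threshold.

## 2.1. Bracketing by Two Counts

For $a\in[0,1]$, let $T$ and $F$ be the numbers of feasible and infeasible sample points with $V\le a$.

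**Lemma 2.1** (Bracketing)**.** *For every $1\le i\le b$,*
$$
\min\{T,\,i-F\}\le X_i\le\max\{T,\,i-F\}.
$$

The customary estimate $|X_i-T|\le|T+F-i|$ follows from this by discarding a sign. Keeping the sign turns a sum of two errors into their maximum.

## 2.2. Folding into One Uniform Sample

We next lay the feasible candidates along $[0,1]$ from the left and the infeasible ones from the right:

$$
U=\begin{cases}h(V),&Y=1,\\ 1-\{V-h(V)\},&Y=0.\end{cases}
$$

For a sample of $b$ uniforms with empirical distribution function $G$, call $D(s)=G(s)-s$ its *deviation process*.

**Lemma 2.2** (Folding)**.** *The variable $U$ is uniform on $(0,1)$. Let $D$ be the deviation process of $U_1,\dots,U_b$. Almost surely, for every $1\le i\le b$ and $a=i/b$, the error $X_i/b-h(a)$ lies between $D(h(a))$ and $D(1-a+h(a))$.*

# 3. Theoretical Analysis

We begin with the replacement for (1). All proofs are in Appendix A.

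**Theorem 3.1** (Sharp concentration of concordance scores)**.** *For every law of $(Z,R)$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\max_{k\le K}\ \sup_{c\in\mathbb R}|A_k(c)-A_k^*(c)|\le\sqrt{\frac{2\,v(n/b)\log(4K/\delta)}n}+r .
$$

The threshold may therefore be chosen from the same assays, for example as an empirical quantile. Integrating over $c$ gives the same bound for the top-$\alpha$ mean of a $[0,1]$-valued oracle.

To state optimality, take $Z\in\mathbb R^K$ with the coordinates as guides, and let $c=1/2$. An *estimator* $\widetilde A$ is any possibly randomized function of $\mathcal D_2$. Let $\varepsilon^*$ be the infimum of all $t$ for which some estimator satisfies $\mathbb P(\max_k|\widetilde A_k-A_k^*|>t)\le\delta$ under every law.

**Theorem 3.2** (Minimax constant)**.** *Let $\alpha\le1/2$ and $0<t\le1/4$, and put $z=t\sqrt{\alpha b/\{(1-\alpha)(1-2t)\}}$. For every estimator there is a law with non-atomic scores under which*

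$$
\mathbb P\Big(\max_k|\widetilde A_k-A_k^*|\ge t\Big)\ge1-\exp\Big(-\frac K2e^{-z^2/2-2z}\Big). \tag{3}
$$

*Along any sequence of parameters with $\alpha,\delta\le1/2$, $\log(K/\delta)\to\infty$ and $\log(K/\delta)=o(\alpha b)$,*

$$
\varepsilon^*=(1+o(1))\sqrt{\frac{2(1-\alpha)\log(K/\delta)}{\alpha b}},
$$

*and the empirical scores $A_k$ attain this value.*

For a single guide the worst case can be computed exactly. Let $(T,F,b-T-F)$ be multinomial with $b$ trials and probabilities $(\alpha p,\alpha(1-p),1-\alpha)$, and define

$$
\Psi_x(p)=\mathbb P(T\ge x\ \text{ or }\ F\le n-x).
$$

**Theorem 3.3** (Exact worst-case tails)**.** *Fix $c$, $p\in[0,1]$ and $x\in\{0,\dots,n\}$. Over all guides and laws with $A^*=p$,*

$$
\max\mathbb P(nA\ge x)=\Psi_x(p),\qquad\max\mathbb P(nA\le x)=\Psi_{n-x}(1-p).
$$

*For each tail, one law attains the maximum for all $x$.*

*For $\delta\in(0,1)$, put $\underline p(x)=\inf\{p\in[0,1]:\Psi_x(p)>\delta\}$. Then $\mathbb P(\underline p(nA)>A^*)\le\delta$ under every law, and $\underline p$ is the pointwise largest nondecreasing function with this property.*

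Ordinary binomial limits are not valid here. A perfect score has Clopper–Pearson lower limit $\delta^{1/n}$. Take $p=\delta^{2/n}$, which lies below that limit. Then $\Psi_n(p)\ge\mathbb P(\mathrm{Bin}(b,\alpha p)\ge n)\to1/2$ as $b\to\infty$ with $\alpha$ and $\delta$ fixed.

The next theorem allows the depth to be chosen after seeing the data. Its first part removes both the $\log b$ and the additive term from (2).

**Theorem 3.4** (A DKW inequality over all depths)**.** *Fix $c$. For one guide, let $\Gamma=\max_{1\le i\le b}|X_i/b-h(i/b)|$.*

*(i) Almost surely $\Gamma\le\sup_s|D(s)|$. Hence $\mathbb P(\Gamma>\varepsilon)\le2e^{-2b\varepsilon^2}$ for all $\varepsilon>0$.*

*(ii) For $x>0$, the supremum of $\mathbb P(\sqrt b\,\Gamma>x)$ over guides and laws converges to $\mathbb P(\sup_s|\mathbb B(s)|>x)$, where $\mathbb B$ is a Brownian bridge. In particular, neither constant in (i) can be improved.*

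*(iii) With probability at least $1-\delta$, for all $k\le K$ and $1\le i\le b$, writing $j=\lceil\log_2i\rceil$,*

$$
\Big|\frac{X_{k,i}}i-\frac{h_k(i/b)}{i/b}\Big|\le2\sqrt{\frac{\log\{4K(j+1)(j+2)/\delta\}}i}.
$$

We now drop the independence assumption. In the *finite-pool design*, $N$ independent candidates are drawn from the base distribution $p_0$, and the $M<N$ best under the ensemble mean $\bar f$ form a shortlist. The oracle evaluates $m$ candidates from the shortlist and $b-m$ from the rest of the pool, each group sampled uniformly without replacement. Algorithm 2 of Anonymous (2026) is the case $M=m$, with its random draws taken among the unselected candidates. That paper's simulation uses $(N,M,m,b)=(5000,750,45,60)$.

Let $P_1$ be $p_0$ conditioned on the rank under $\bar f$ being at most $M/N$, and let $P_2$ be $p_0$ conditioned on the complement. The population scores are defined under the mixture that the design targets, $P_{\rm conc}=\frac mbP_1+\frac{b-m}bP_2$.

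**Theorem 3.5** (Finite-pool selection)**.** *Fix $c$. Put $\kappa=\frac mM+\frac{b-m}{N-M}$ and $\ell=\log(8/\delta)$.*

*(i) With probability at least $1-\delta$,*

$$
\max_k|A_k-A_k^*|\le\sqrt{\frac{2\,v(n/b)\log(8K/\delta)}n}+\frac{3\kappa\sqrt{M\ell}+7\ell}n .
$$

*(ii) There is a universal $M_0$ with the following property. Suppose that $M\ge M_0$, $N\ge2M$, $\sqrt M\le m\le4n\sqrt M$ and $\frac{b-m}{N-M}\le\frac m{8M}$. Then some instance with two guides satisfies*

$$
\mathbb P\Big(|A_1-A_1^*|\ge\frac m{8\alpha b\sqrt M}\Big)\ge\frac1{200}.
$$

Under the conditions of (ii), the lower bound has the same order as the term $\kappa\sqrt M/n$ in (i). In particular, if $M=m$ is proportional to $b$, and the pool and $\alpha^2b$ are large, the worst-case error has order $1/(\alpha\sqrt b)$ for fixed small $\delta$ and $K=2$. The factor $1/\alpha$ in (1) is thus unnecessary for independent candidates but necessary for the algorithm as written.

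The remedy costs no oracle calls. If the pool and shortlist are enlarged until $M\ge b/\alpha$ and $N\ge2M$, then $\kappa\sqrt M\le\sqrt{\alpha b}$ and the rate $n^{-1/2}$ returns.

Our last result concerns the steering score. For weights $\varphi$, let $\bar f_\varphi(x)$ and $\sigma_\varphi(x)$ be the weighted mean and standard deviation of $f_1(x),\dots,f_K(x)$. For $\gamma,\lambda\ge0$, let $\hat S$ and $S^*$ equal $\bar f_\varphi-\lambda\sigma_\varphi$ at $\hat\varphi=\operatorname{softmax}(\gamma A)$ and $\varphi^*=\operatorname{softmax}(\gamma A^*)$, respectively. A common support penalty would cancel in their difference.

**Theorem 3.6** (Score stability for any ensemble size)**.** *Under independent sampling, fix $c$ and suppose $|f_k|\le B$ for all $k$. There is a universal $C$ such that, with probability at least $1-\delta$,*

$$
\sup_x|\hat S(x)-S^*(x)|\le C(1+\lambda)B\gamma\sqrt{\frac{\log(e/\delta)}n}.
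$$

For $\lambda>0$, combining Theorems 3.1 and 3.2 of Anonymous (2026) gives only the order $\{\log(Kb/\delta)/(\alpha^2b)\}^{1/4}$. As in that paper, the selected top-$L$ sets agree whenever the gap in $S^*$ at the selection boundary exceeds twice the bound.

# 4. Numerical Comparison

The table lists the approximate budget $b$ at which each bound certifies error $0.1$ for $K=50$ and $\delta=0.05$. The entries are evaluations of formulas. For Vemuri and Srebro we use their single-depth inequality with a union bound over guides, which replaces $\log(4b/\delta)$ in (2) by $\log(2K/\delta)$.

| Bound | $\alpha=0.2$ | $\alpha=0.01$ | Uniform in $c$ |
|---|---|---|---|
| Anonymous (2026), Theorem G.1 | $1.0\times10^7$ | $4.8\times10^9$ | no |
| Vemuri and Srebro (2020) | $1.7\times10^4$ | $6.6\times10^6$ | no |
| Theorem 3.1 | $6.6\times10^3$ | $1.6\times10^5$ | yes |

At the FiCS simulation budget, $b=60$ with $\alpha=0.2$, all three bounds are vacuous. The exact limits of Theorem 3.3 are the appropriate tool at that scale.

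# 5. Discussion

The worst-case behavior of a concordance score is governed by a trinomial distribution, and its behavior across depths by one uniform empirical process. For $\alpha\le1/2$, the empirical score is already asymptotically minimax. Further gains in the leading constant must therefore come from additional information or a different design.

The results have some limits. The lower bound concerns estimators that see only $\mathcal D_2$, so it does not cover a known $P_{\rm conc}$ or adaptive queries. Uniformity over thresholds and over depths is proved separately, not jointly. We do not claim that the prefactor $4$ in Theorem 3.1 is optimal.

## Impact Statement

These results describe how much evidence a small assay budget provides about a ranking model. They concern the sampled distribution and do not certify any individual biological design.

## References

Anonymous. Uncertainty-aware oracle-concordance steering for reliable generative design. Submitted to the ICML Workshop on Generative and Agentic AI for Biology, 2026.

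Ash, J. R. and Hughes-Oliver, J. M. Inference for hit enrichment curves, with applications to drug discovery. arXiv:1912.09526, 2019.

Buehler, R. J. Confidence intervals for the product of two binomial parameters. *JASA*, 52, 1957.

Burke, M. D., Csörgő, S., and Horváth, L. Strong approximations of some biometric estimates under random censorship. *Z. Wahrsch. Verw. Gebiete*, 56, 1981.

Clémençon, S. and Sabourin, A. Weak signals and heavy tails: Learning theory meets extreme value analysis. arXiv:2504.06984, 2025.

Clémençon, S. and Vayatis, N. Ranking the best instances. *JMLR*, 8, 2007.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

Jalalzai, H., Clémençon, S., and Sabourin, A. On binary classification in extreme regions. *NeurIPS*, 2018.

Jiang, W. Statistical views on average precision: Confidence intervals and test-set sizes. arXiv:2612.21154, 2026.

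Jiang, W. and Zhao, Y. On asymptotic distributions and confidence intervals for LIFT measures in data mining. *JASA*, 110, 2015.

Kar, P., Narasimhan, H., and Jain, P. Surrogate functions for maximizing precision at the top. *ICML*, 2015.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283, 1990.

Reeve, H. W. J. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651, 2024.

Vemuri, K. and Srebro, N. Predictive value generalization bounds. arXiv:2007.05073, 2020.

# A. Theoretical Results and Proofs

Let $\mathrm{kl}(y,s)=y\log\frac ys+(1-y)\log\frac{1-y}{1-s}$. Since $\mathrm{kl}(y,s)=\int_s^y\frac{y-u}{u(1-u)}\,du$, we have

$$
\mathrm{kl}(y,s)=\mathrm{kl}(1-y,1-s)\ge\frac{(y-s)^2}{2a\,v(a)}\qquad\text{for }y,s\in[0,a]. \tag{4}
$$

We use three known results. In the first two, $D$ is the deviation process of $b$ independent uniforms.

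* **Massart (1990).** For all $\varepsilon>0$, $\mathbb P(\sup|D|>\varepsilon)\le2e^{-2b\varepsilon^2}$.
* **Reeve (2024, Theorem 1).** For $x>0$, let $\omega(s,x)$ be the largest $y\in[0,1-s]$ with $\mathrm{kl}(s+y,s)\le x$. For every interval $I\subseteq[0,1]$, $\mathbb P\{\sup_ID>\sup_{s\in I}\omega(s,x)\}\le e^{-bx}$.
* **Hoeffding (1963, Theorems 1 and 4).** Consider an average of $b$ independent Bernoulli variables, not necessarily identically distributed, with expectation $s$. Its upper tail at $y>s$ and its lower tail at $y<s$ are at most $e^{-b\,\mathrm{kl}(y,s)}$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial.

## A.1. Bracketing, Folding and a Local Inequality

*Proof of Lemma 2.1.* The top $i$ sample points and the sample points with $V\le a$ are initial segments of one ordering. If $T+F\ge i$, the first set lies inside the second. It then has at most $T$ feasible and at most $F$ infeasible members, so $i-F\le X_i\le T$. If $T+F<i$, the inclusion is reversed and $T\le X_i\le i-F$. □

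*Proof of Lemma 2.2.* Let $\pi=h(1)$. If $\pi>0$, then $h/\pi$ is the continuous distribution function of $V$ given $Y=1$. Hence $U$ is uniform on $(0,\pi)$ given $Y=1$. In the same way, if $\pi<1$, then $U$ is uniform on $(\pi,1)$ given $Y=0$. So $U$ is uniform on $(0,1)$.

Fix $a=i/b$, and put $s=h(a)$ and $s'=a-s$. By monotonicity,

$$
\{V\le a,Y=1\}\subseteq\{U\le s\},\qquad\{V\le a,Y=0\}\subseteq\{U\ge1-s'\}.
$$

In each inclusion the two events have equal probability. Thus $T=bG(s)$ and $F=b\{1-G(1-s')\}$ almost surely. It follows that $T/b-s=D(s)$ and $(i-F)/b-s=D(1-s')$. Now apply Lemma 2.1. □

**Lemma A.1** (Local control of a bracket)**.** *Let $D$ and $D'$ be deviation processes of two samples, each of $b$ independent uniforms, with arbitrary dependence between the samples. Let $a\in(0,1]$ and $\varepsilon>0$. Outside an event of probability at most $4\exp\{-b\varepsilon^2/(2a\,v(a))\}$, the following holds for all $s,s'\ge0$ with $s+s'\le a$: every $y\in[-s,s']$ that lies between $D(s)$ and $-D'(s')$ satisfies $|y|\le\varepsilon$.*

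*Proof.* Since $|y|\le a$, we may assume $\varepsilon<a$. Put $x=\varepsilon^2/(2a\,v(a))$ and

$$
E^+(D)=\Big\{\sup_{[0,a-\varepsilon]}D>\varepsilon\Big\},\qquad E^-(D)=\Big\{\inf_{[\varepsilon,a]}D<-\varepsilon\Big\}.
$$

By (4), $\mathrm{kl}(u+\varepsilon,u)\ge x$ for $u\in[0,a-\varepsilon]$ and for $u\in[1-a,1-\varepsilon]$. Hence $\omega(u,x)\le\varepsilon$ on both intervals. Reeve's theorem on the first interval gives $\mathbb P(E^+(D))\le e^{-bx}$. The deviation process $\widetilde D$ of the reflected sample $(1-U_j)$ satisfies $\widetilde D(1-u)\ge-D(u)$. Applying the theorem to $\widetilde D$ on the second interval gives $\mathbb P(E^-(D))\le e^{-bx}$. The same bounds hold for $D'$.

If $y>\varepsilon$, then $s'>\varepsilon$ and $s<a-\varepsilon$. Also $D(s)>\varepsilon$ or $D'(s')<-\varepsilon$, so $E^+(D)$ or $E^-(D')$ occurs. If $y<-\varepsilon$, then $s>\varepsilon$ and $s'<a-\varepsilon$, and likewise $E^-(D)$ or $E^+(D')$ occurs. A union bound over the four events finishes the proof. □

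## A.2. Sharp Concentration

*Proof of Theorem 3.1.* Fix a guide and put $a=n/b$. We build two uniform variables that do not depend on $c$.

On $\{V>a\}$, set $W=W'=V$. On $\{V\le a\}$, set $W'=a-W$, where

$$
W=\mu((R,\infty))+\xi'\mu(\{R\}),\qquad\mu(\cdot)=\mathbb P(V\le a,\,R\in\cdot),
$$

and $\xi'$ is a new independent uniform. Given $V\le a$, the variable $W/a$ is a randomized probability transform. Hence $W$ and $W'$ are each uniform on $(0,1)$. Let $D$ and $D'$ be their sample deviation processes.

For fixed $c$, put $s=h(a,c)$ and $s'=a-s$. The event $\{V\le a,R\ge c\}$ is contained in $\{W\le s\}$, and both have probability $s$. They therefore agree almost surely. Taking complements within $\{V\le a\}$, the events $\{V\le a,R<c\}$ and $\{W'\le s'\}$ also agree almost surely. Thus, almost surely and for all rational $c$,

$$
T/b-s=D(s),\qquad(n-F)/b-s=-D'(s').
$$

By Lemma 2.1, $y=X_n(c)/b-s$ lies between these two numbers. Also $y\in[-s,s']$, because $0\le X_n(c)\le n$. Both $X_n(c)$ and $h(a,c)$ are left-continuous in $c$, so rational thresholds determine the supremum. Lemma A.1 with $\varepsilon=at$ gives

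$$
\mathbb P\Big(\sup_c|A(c)-h(a,c)/a|>t\Big)\le4e^{-nt^2/(2v(a))}.
$$

Finally, $A^*(c)$ is a convex combination of $h(a,c)/a$, with weight $a/\alpha=1-r$, and a number in $[0,1]$. Hence $|A^*(c)-h(a,c)/a|\le r$, and

$$
\mathbb P\Big(\sup_c|A(c)-A^*(c)|>t+r\Big)\le4e^{-nt^2/(2v(n/b))}. \tag{5}
$$

A union bound over the guides proves the theorem. □

## A.3. The Minimax Constant

*Proof of Theorem 3.2.* **The family of laws.** Put $\beta=2\alpha t$ and

$$
\theta_+=\frac\alpha{1-\beta},\qquad\theta_-=\frac{\alpha-\beta}{1-\beta}.
$$

Both lie in $(0,1)$. For a sign vector $\tau\in\{+,-\}^K$, draw independent variables $Y\sim\mathrm{Ber}(1-\beta)$, $W_k\sim\mathrm{Ber}(\theta_{\tau_k})$ and $\xi_k\sim\mathrm{Unif}(0,1)$. Set $R=Y$ and

$$
Z_k=\xi_k+2YW_k+(1-Y).
$$

Guide $k$ ranks first a feasible layer of mass $(1-\beta)\theta_{\tau_k}\in\{\alpha,\alpha-\beta\}$, and next the infeasible layer of mass $\beta$. Hence $A_k^*=1$ if $\tau_k=+$, and $A_k^*=1-2t$ otherwise. An estimate with maximal error below $t$ therefore identifies $\tau$.

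**Reduction to testing.** Give $\tau$ the uniform prior and reveal all the variables $Y,W_k,\xi_k$ for each observation, which can only help. Only the $W_k$ carry information about $\tau$, and they form $K$ independent testing problems. By sufficiency, each compares $Q_+=\mathrm{Bin}(b,\theta_+)$ with $Q_-=\mathrm{Bin}(b,\theta_-)$. Its Bayes error is $\Omega/2$, where $\Omega=\sum_x\min\{Q_+(x),Q_-(x)\}$. The posterior is a product, so $\tau$ is identified with probability at most $(1-\Omega/2)^K\le e^{-K\Omega/2}$.

**Bounding the overlap.** Let $\theta_0=(\theta_++\theta_-)/2$ and $d=\theta_+-\theta_0$. Since $\alpha\le1/2$, we have $\theta_0\le1/2$. The minimum of $u(1-u)$ on $[\theta_-,\theta_+]$ is therefore

$$
w=\theta_-(1-\theta_-)=\frac{\alpha(1-2t)(1-\alpha)}{(1-\beta)^2},\qquad\text{and}\qquad\frac{bd^2}w=z^2 .
$$

Let $Q_0=\mathrm{Bin}(b,\theta_0)$ and $\Lambda_\pm=\log(Q_0/Q_\pm)$. The integral formula for $\mathrm{kl}$ gives $\mathbb E_0\Lambda_\pm=b\,\mathrm{kl}(\theta_0,\theta_\pm)\le z^2/2$.

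The difference $\Lambda_--\Lambda_+$ is affine in the binomial count, with slope $\int_{\theta_-}^{\theta_+}\frac{du}{u(1-u)}\le2d/w$. Also $\theta_0(1-\theta_0)/w\le\theta_0/\theta_-=(1-t)/(1-2t)\le3/2$. The standard deviation of $\Lambda_--\Lambda_+$ under $Q_0$ is thus at most $2z\sqrt{3/2}\le4z$.

Using $\max(x,y)=(x+y+|x-y|)/2$, we obtain

$$
\mathbb E_0\max(\Lambda_+,\Lambda_-)\le\max_\pm\mathbb E_0\Lambda_\pm+\tfrac12\,\mathrm{sd}_0(\Lambda_--\Lambda_+)\le z^2/2+2z .
$$

Jensen's inequality gives $\Omega=\mathbb E_0e^{-\max(\Lambda_+,\Lambda_-)}\ge e^{-z^2/2-2z}$. This proves (3).

**Asymptotics.** Put $\ell=\log(K/\delta)$ and $t_0=\sqrt{2(1-\alpha)\ell/(\alpha b)}$, so that $t_0\to0$. Fix $\zeta\in(0,1)$ and take $t=(1-\zeta)t_0$. Then $z^2/2+2z=\{(1-\zeta)^2+o(1)\}\ell$. Eventually $\frac K2e^{-z^2/2-2z}\ge2\delta$, so the right side of (3) is at least $1-e^{-2\delta}>\delta$. Hence $\varepsilon^*\ge(1-\zeta)t_0$ eventually.

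Conversely, the hypotheses force $\alpha b\to\infty$. Thus $n\sim\alpha b$, $v(n/b)\sim1-\alpha$ and $r=o(t_0)$. Theorem 3.1 gives $\varepsilon^*\le(1+o(1))t_0$. □

*Remark* A.2. All guides share one oracle label, so in general their errors cannot be made independent. The construction avoids this obstacle by keeping the law of the label fixed and placing the unknown signs in the rankings.

## A.4. Exact Tails

*Proof of Theorem 3.3.* Apply Lemma 2.1 with $a=\alpha$ and $i=n$. If $A^*=p$, the counts $(T,F)$ have the stated multinomial law. The event $X_n\ge x$ forces $T\ge x$ or $F\le n-x$, which proves the upper bound.

For equality, let $Z$ be uniform on $(0,1)$ and $f(Z)=-Z$. Declare a candidate infeasible exactly when $\alpha p<Z\le\alpha$, so that $A^*=p$. The ranked sample consists of $T$ feasible points, then $F$ infeasible points, then only feasible points. Therefore

$$
X_n=\min(n,T)+(n-T-F)_+=\min\{n,\max(T,n-F)\},
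$$

and $\mathbb P(X_n\ge x)=\Psi_x(p)$ for all $x\le n$. Exchanging the two labels gives the lower tail.

The set defining $\underline p(x)$ contains $1$. Since $\Psi_x(p)$ is nonincreasing in $x$, the function $\underline p$ is nondecreasing. Suppose $A^*=p$, and let $x$ be the least value with $\underline p(x)>p$. If there is none, the limit never fails. Otherwise $\Psi_x(p)\le\delta$ by definition, and the failure probability is $\mathbb P(X_n\ge x)\le\delta$.

Now let $g$ be nondecreasing with $g(x)>\underline p(x)$ for some $x$. There is $p<g(x)$ with $\Psi_x(p)>\delta$. Under the extremal law for this $p$, we have $\mathbb P(g(X_n)>p)\ge\mathbb P(X_n\ge x)>\delta$. So $g$ is not a valid limit. □

## A.5. Uniformity over Depths

*Proof of Theorem 3.4.* Part (i) follows from Lemma 2.2 and Massart's inequality.

For (ii), part (i) and Kolmogorov's limit theorem give the upper limit. For the lower limit, split $(0,1)$ into $2J$ equal intervals, and declare a candidate feasible exactly when $V$ lies in an odd-numbered interval.

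For an interval with midpoint $u$, take $i=\lfloor bu\rfloor$ and $a=i/b$. With probability tending to one, both $a$ and the $i$-th smallest rank lie in that interval. All points by which the two initial segments in Lemma 2.1 differ then carry the label of that interval. By the identities in the proof of Lemma 2.2:

* in interval $2j$, where $1\le j\le J$, we have $X_i=T$, and the error is $D(j/(2J))$;
* in interval $2j+1$, where $0\le j<J$, we have $X_i=i-F$, and the error is $D(1-j/(2J))$.

Hence $\Gamma\ge\max_{1\le l\le2J}|D(l/(2J))|$ with probability tending to one. Apply the multivariate central limit theorem, and then let $J\to\infty$ through powers of two. Continuity of $\mathbb B$ gives the lower limit. Optimality of the constants follows from $\mathbb P(\sup|\mathbb B|>x)\sim2e^{-2x^2}$ as $x\to\infty$.

For (iii), fix a guide and $j\ge0$, and let $a=\min(1,2^j/b)$. Let $D'$ be the deviation process of the reflected sample $1-U_1,\dots,1-U_b$. For $i\le ab$, put $s=h(i/b)$ and $s'=i/b-s$. Almost surely $D(1-s')=-D'(s')$ for all these $i$. The error $X_i/b-s$ belongs to $[-s,s']$, so Lemmas 2.2 and A.1 apply.

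Set $\ell_j=\log\{4K(j+1)(j+2)/\delta\}$. Since $v\le1$, we get

$$
\max_{i\le ab}|X_i-b\,h(i/b)|\le\sqrt{2^{j+1}\ell_j}
$$

outside an event of probability at most $\delta/\{K(j+1)(j+2)\}$. These probabilities sum to $\delta$ over $k$ and $j$. For $j=\lceil\log_2i\rceil$ we have $2^{j+1}\le4i$, and dividing by $i$ proves the claim. □

## A.6. Finite-Pool Selection

*Proof of Theorem 3.5(i).* Attach an oracle value and tie-breaking variables to every pool member in advance. Put $m_1=m$ and $m_2=b-m$. Call a sample *ideal* if it consists of independent draws, $m_1$ from $P_1$ and $m_2$ from $P_2$.

**The ideal sample.** Fix a guide, and put $a=n/b$, $s=h(a)$ and $s'=a-s$. The counts $T$ and $F$ are sums of independent Bernoulli variables, with means $bs$ and $bs'$.

By Lemma 2.1, the event $X_n/b-s>\varepsilon$ requires $\varepsilon<s'$ together with $T/b>s+\varepsilon$ or $F/b<s'-\varepsilon$. Both $s+\varepsilon$ and $s'-\varepsilon$ then lie in $[0,a]$. Hoeffding's inequality and (4) bound each alternative by $\exp\{-b\varepsilon^2/(2a\,v(a))\}$. The other tail is symmetric. Hence, with probability at least $1-\delta/2$, all ideal scores are within

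$$
\sqrt{2\,v(n/b)\log(8K/\delta)/n}+r
$$

of their population values.

**Coupling.** Let $\mathcal L_1$ be the index set of the shortlist and $\mathcal L_2$ its complement. Let $\mathcal I_1$ index the pool members whose population rank under $\bar f$ is at most $M/N$, and let $\mathcal I_2$ be its complement. For $\nu=1,2$, the sets $\mathcal L_\nu$ and $\mathcal I_\nu$ are nested. They differ in $\Delta=\big||\mathcal I_1|-M\big|$ elements, where $|\mathcal I_1|\sim\mathrm{Bin}(N,M/N)$.

Give each pool index an independent uniform priority. The actual design selects the $m_\nu$ lowest priorities in $\mathcal L_\nu$. A second design selects the $m_\nu$ lowest priorities in $\mathcal I_\nu$, and adds fresh draws from $P_\nu$ if that set is too small. Given $\mathcal I_1$ and the priorities, the pool members are independent, with law $P_\nu$ on $\mathcal I_\nu$. The second sample is therefore ideal.

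We compare the two samples in group $\nu$.

* If $\mathcal L_\nu\subseteq\mathcal I_\nu$, every ideal selection in $\mathcal L_\nu$ is also an actual selection. Let $H_\nu$ count the ideal selections in $\mathcal I_\nu\setminus\mathcal L_\nu$.
* Otherwise $\mathcal I_\nu\subset\mathcal L_\nu$, and every actual selection in $\mathcal I_\nu$ is also an ideal selection. Let $H_\nu$ count the actual selections in $\mathcal L_\nu\setminus\mathcal I_\nu$.

The samples thus differ by at most $H_1+H_2$ replacements. Given the pool, $H_\nu$ is hypergeometric with mean at most $\mu_\nu=m_\nu\Delta/|\mathcal L_\nu|$. Conditionally, $\mathbb Ee^{H_\nu}\le e^{(e-1)\mu_\nu}$, and so $\mathbb P(H_\nu>2\mu_\nu+\ell)\le e^{-\ell}$.

Bernstein's inequality gives $\mathbb P(\Delta>\sqrt{2M\ell}+\ell)\le2e^{-\ell}$. Since $\kappa\le2$, with probability at least $1-4e^{-\ell}=1-\delta/2$,

$$
H_1+H_2\le2\kappa\Delta+2\ell\le3\kappa\sqrt{M\ell}+6\ell .
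$$

One replacement changes any $X_{k,n}$ by at most one, because both top-$n$ sets contain the best $n-1$ common points. Combining the two estimates with $r\le\ell/n$ proves (i). □

*Proof of Theorem 3.5(ii).* Let $p_0$ be uniform on $(0,1)$ and put $q=M/N$. Define

$$
Y(u)=\mathbf 1\{q<u\le q+\sqrt M/N\},\qquad f_1(u)=2Y(u)+u,\qquad f_2(u)=-2u-f_1(u).
$$

Then $\bar f(u)=-u$, so the shortlist holds the $M$ smallest pool points. Guide 1 ranks every feasible point above every infeasible one. The feasible interval lies in the second stratum, so

$$
A_1^*\le\frac{P_{\rm conc}(Y=1)}\alpha=\frac{(b-m)\sqrt M}{\alpha b\,(N-M)}\le\frac m{8\alpha b\sqrt M}. \tag{6}
$$

The variance of $|\mathcal I_1|$ is at least $M/2$. By the Berry–Esseen theorem,

$$
\mathbb P(|\mathcal I_1|\le M-\sqrt M)\ge\Phi(-\sqrt2)-O(M^{-1/2}),
$$

where $\Phi$ is the standard normal distribution function and $\Phi(-\sqrt2)>0.078$. The number of feasible pool points is binomial with mean $\sqrt M$. By Chebyshev's inequality, it is at least $\sqrt M/2$ with probability at least $1-4/\sqrt M$. For $M\ge M_0$, both events hold together with probability at least $0.07$.

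On their intersection, the shortlist contains at least $\sqrt M$ of the smallest points above $q$, and hence at least $\sqrt M/2$ feasible points. Given such a pool, the number $H$ of feasible points selected from the shortlist is hypergeometric. Its mean satisfies $\mu\ge m/(2\sqrt M)\ge1/2$, and its variance is at most $\mu$. The Paley–Zygmund inequality gives

$$
\mathbb P(H\ge\mu/2\mid\text{pool})\ge\frac{\mu^2}{4(\mu^2+\mu)}\ge\frac1{12}.
$$

So with probability at least $0.07/12>1/200$,

$$
A_1\ge\min\Big\{1,\frac m{4n\sqrt M}\Big\}=\frac m{4n\sqrt M}\ge\frac m{4\alpha b\sqrt M}.
$$

Subtracting (6) proves (ii). □

## A.7. Score Stability

*Proof of Theorem 3.6.* Let $u_k=\sqrt{\varphi_k^*}$ and $\hat u_k=\sqrt{\hat\varphi_k}$, and put $Q=\|u-\hat u\|_2\le\sqrt2$. By the Cauchy–Schwarz inequality,

$$
|\bar f_{\hat\varphi}(x)-\bar f_{\varphi^*}(x)|\le B\,\|u-\hat u\|_2\,\|u+\hat u\|_2\le2BQ .
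$$

Next, $\sigma_\varphi(x)=\min_{|y|\le B}\big\|\big(\sqrt{\varphi_k}\,(f_k(x)-y)\big)_k\big\|_2$. For each $y$, changing $\varphi^*$ to $\hat\varphi$ moves this norm by at most $2BQ$. Therefore

$$
\sup_x|\hat S(x)-S^*(x)|\le2(1+\lambda)BQ . \tag{7}
$$

Let $E_k=A_k-A_k^*$ and $w_k=u_ke^{\gamma E_k/2}$, so that $\hat u=w/\|w\|_2$. Since $\|\hat u-w\|_2=|1-\|w\|_2|\le\|u-w\|_2$, we have

$$
Q^2\le4\sum_k\varphi_k^*\big(e^{\gamma E_k/2}-1\big)^2. \tag{8}
$$

Put $p=2\log(e/\delta)\ge2$ and $y=\gamma\sqrt{p/n}$. If $y>1$, the theorem follows from (7) and $Q\le\sqrt2$.

Suppose $y\le1$. Integrating (5), with $v\le1$ and $r<1/n$, gives $\|E_k\|_{L^q}\le C_0\sqrt{q/n}$ for all $q\ge1$, where $C_0$ is universal. Expanding the exponential,

$$
\|e^{\gamma E_k/2}-1\|_{L^p}\le\sum_{j\ge1}\frac{(\gamma/2)^j\|E_k\|_{L^{jp}}^j}{j!}\le y\sum_{j\ge1}\frac{(C_0/2)^jj^{j/2}}{j!}=C_1y ,
$$

where the last series converges. The weights $\varphi_k^*$ are deterministic and sum to one. Minkowski's inequality in $L^{p/2}$, applied to (8), therefore gives $\|Q\|_{L^p}\le2C_1y$. By Markov's inequality, $\mathbb P(Q>2eC_1y)\le e^{-p}\le\delta$. Substituting into (7) completes the proof. □
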